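\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\title{Measuring Association on Metric Spaces\\ with a Budget of Distance Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how accurately the kernel measure of association of Deb, Ghosal and Sen can be estimated from $n$ independent observations when the covariates lie in a metric space and can be accessed only through $q$ distance evaluations, $n\le q\le n^2$. We assume that the kernel is bounded, the variance of the embedded response is bounded away from zero, the covariate has covering dimension at most $d$, and the conditional mean embedding is H\"older of order $\beta\le1$. The minimax rate is
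\[
n^{-1/2}+n^{-2\beta/d}+(nq)^{-\beta/(2\beta+d)}.
\]
Thus a near linear budget suffices for the optimal rate exactly when $d\le2\beta$, and at $d=4\beta$ the optimal rate requires $n^{2-o(1)}$ distances. The lower bound covers all adaptive procedures and uses no hardness conjecture. The upper bound is attained by an estimator built on signed geometric graphs. It runs in time near linear in $q$ and needs to know $\beta$ but not $d$. The same rate holds for the Azadkia--Chatterjee coefficient when the conditional distribution functions are H\"older in the supremum norm.
\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\sim\mu$, where $X$ takes values in a metric space $(\X,\rho)$ and $Y$ in a space carrying a kernel $K$. Extending work of Dette, Siburg and Stoimenov \cite{DSS}, Chatterjee \cite{Ch} and Azadkia and Chatterjee \cite{AC}, Deb, Ghosal and Sen \cite{DGS} studied a measure of association $\eta_K(\mu)\in[0,1]$. For a characteristic kernel it is $0$ exactly under independence and $1$ exactly when $Y$ is a function of $X$. They estimate it by averaging $K(Y_i,Y_j)$ over the edges of a geometric graph on the covariates, such as the nearest neighbor graph.

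Three features make this approach attractive. It applies in general spaces, its error is governed by the intrinsic dimension of $X$, and it can be computed in near linear time. These features rest on different hypotheses. The error bound in \cite[Section 5]{DGS} is expressed through covering numbers, whereas the running time in \cite[Section 6]{DGS} relies on Euclidean nearest neighbor search. In a general metric space, finding the nearest neighbors can take order $n^2$ distance evaluations. For objects such as shapes, networks or probability distributions, each evaluation may itself be expensive. This leads to the following question.

\begin{quote}
\emph{How accurately can association be measured on a metric space of given intrinsic dimension, if only $q$ distances may be computed?}
\end{quote}

We answer it up to logarithmic factors. Suppose that $K$ is bounded, the denominator of $\eta_K$ is bounded away from zero, the covering numbers of $X$ are $O(\eps^{-d})$, and $x\mapsto\E[K(\cdot,Y)\mid X=x]$ is H\"older of order $\beta\le1$. Among procedures that see the covariates only through $q\in[n,n^2]$ distances, the minimax rate is
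\begin{equation}\label{eq:psi}
\psi(n,q):=n^{-1/2}+n^{-2\beta/d}+(nq)^{-\beta/(2\beta+d)}
\end{equation}
(Theorem \ref{thm:main}). The first two terms are present even when all distances are known. The third is the price of computation. In the Lipschitz case $\beta=1$ this gives the following rates.

\begin{center}
\begin{tabular}{l|cccc}
 & $d\le2$ & $d=3$ & $d=4$ & $d=8$\\ \hline
rate with $n$ distances & $n^{-1/2}$ & $n^{-2/5}$ & $n^{-1/3}$ & $n^{-1/5}$\\
rate with all distances & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/4}$\\
distances needed for the latter & $n$ & $n^{3/2}$ & $n^{2}$ & $n^{3/2}$
\end{tabular}
\end{center}

To see where the product $nq$ comes from, imagine $N=\eps^{-d}$ cells of diameter $\eps$ and equal mass. Comparing one observation with all the others costs $n$ evaluations and collects a whole cell. By the triangle inequality this certifies about $(n/N)^2$ close pairs, almost none of which were examined. A budget $q$ therefore yields $nq/N^2$ close pairs and a noise level $N/\sqrt{nq}$. Equating this with the bias $\eps^{2\beta}$ gives the third term of \eqref{eq:psi}.

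This argument leaves two difficulties. A general metric space does not come divided into cells, and the budget does not allow us to assign every observation to one. Also, only a few cells can be inspected, and their contributions to $\eta_K$ differ by far more than the target accuracy. We handle the first difficulty with random partitions in which membership in a given cell can be tested with at most two distance evaluations on average. We handle the second by a multilevel decomposition of $\eta_K$ into terms that are uniformly small.

Under the assumptions above, our results have the following features.
\begin{enumerate}
\item The lower bound allows each distance to be chosen using all responses and all earlier distances, with unlimited other computation. It already holds for subsets of a Hilbert space (Theorem \ref{thm:lower}).
\item The estimator adapts to $d$ when $\beta$ is known. It needs no doubling condition, no lower bound on the mass of balls and no bound on nearest neighbor degrees. Its graph does not depend on the responses (Theorem \ref{thm:upper}).
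\item For $d>2\beta$, a linear budget gives the rate $n^{-2\beta/(2\beta+d)}$. This is faster than the bound $n^{-\beta/d}$ that \cite[Corollary 5.1]{DGS} yields under our smoothness condition for the full nearest neighbor graph.
\item When the budget is polynomially smaller than the critical one, testing independence is as hard as estimating $\eta_K$ (Corollary \ref{cor:test}).
\end{enumerate}

\subsection{Related works}

Nearest neighbor coefficients on metric spaces are studied further in \cite{HS,CHC,Rou}. In particular, Chen, He and Chen \cite{CHC} obtain root-$n$ inference after a bias correction, starting from the full distance matrices. Dette and Han \cite{DH} construct efficient estimators for Euclidean covariates under conditions on preliminary regression estimates. Choi, Pandey and Sarkar \cite{CPS} give a subquadratic minimax two-sample test that uses Euclidean coordinates. We know of no earlier minimax result for these measures of association under a budget of distance evaluations.

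The query model is standard for sublinear algorithms on metric spaces \cite{In,CS}. Our partitions modify those of Calinescu, Karloff and Rabani \cite{CKR}, using the fact, exploited by Cohen \cite{Co}, that a random list of distances has few records. The allocation of effort across scales follows the multilevel Monte Carlo principle \cite{Gi}. Our computational lower bound combines Paninski's paired perturbations \cite{Pa} with a count of successful same-cluster queries, a type of query studied in \cite{MS}.

The term $n^{-2\beta/d}$ reflects the absence of regularity assumptions on the design; see \cite{Ro,Ze,AL} for related functional estimation problems. Its lower bound uses the established method of moment matching \cite{WY,Ze}, and we prove it for completeness. The new contributions are the third term of \eqref{eq:psi} and the estimator that attains the whole rate.

\subsection{Organization}

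Section \ref{sec:model} defines the model and Section \ref{sec:rates} states the minimax rate and its consequences. Section \ref{sec:est} constructs the estimator and Section \ref{sec:low} states the lower bounds. The proofs are in Appendix \ref{app:proofs}, with two technical lemmas in Appendix \ref{app:lemmas}.

\section{The measure $\eta_K$ and the computational model}\label{sec:model}

Let $K$ be a measurable, symmetric, nonnegative definite kernel on a measurable space $\Y$, with $K(y,y)\le1$. Assume that its reproducing kernel Hilbert space is separable, and denote the norm and inner product there by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Put $\phi(y):=K(\cdot,y)$ and
\[
g(x):=\E[\phi(Y)\mid X=x],\qquad V:=\E\|\phi(Y)-\E\phi(Y)\|^2,\qquad \Sigma:=\E\|g(X)-\E\phi(Y)\|^2 .
\]
Then $\eta_K(\mu)=\Sigma/V$ by \cite[Proposition 2.1]{DGS}. Our results do not require $K$ to be characteristic.

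Fix $\beta\in(0,1]$, $d>0$, $A\ge1$, $\Lambda>0$ and $v>0$. Let $\cP$ consist of all separable metric spaces $(\X,\rho)$, together with laws $\mu$ on $\X\times\Y$, that satisfy the following conditions.
\begin{itemize}
\item[(C1)] For every $\eps\in(0,1]$, a set of full $\mu_X$-measure is covered by at most $A\eps^{-d}$ Borel sets of diameter at most $\eps$.
\item[(C2)] $\|g(x)-g(x')\|\le\Lambda\rho(x,x')^\beta$ for all $x,x'$ in a set of full $\mu_X$-measure.
\item[(C3)] $V\ge v$.
\end{itemize}
We write $\mu\in\cP$, leaving the space implicit. Condition (C1) is the notion of intrinsic dimension in \cite[Section 5.1]{DGS}, for a bounded support. Condition (C2) implies assumption (R3) there with exponent $\beta$. For the lower bounds only, we need $v$ to be small enough that $\cP$ contains binary responses:
\begin{itemize}
\item[(C0)] There are $y_+,y_-\in\Y$ with $\|\phi(y_+)-\phi(y_-)\|^2\ge4v$.
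\end{itemize}

\begin{defn}[$q$-procedure]
A \emph{$q$-procedure} receives $Y_1,\dots,Y_n$ and an independent random seed. It selects at most $q$ pairs $(i,j)$ one after another, and is told $\rho(X_i,X_j)$ after each selection. Each selection, and the final output, may be any measurable function of what it has received. It has no other access to the $X_i$.
\end{defn}

The minimax risk with budget $q$ is
\[
R(n,q):=\inf_{\widehat\eta}\ \sup_{\mu\in\cP}\ \E|\widehat\eta-\eta_K(\mu)|,
\]
where the infimum is over $q$-procedures. Unless called absolute, constants $c,C>0$ and the meaning of ``large $n$'' may depend on $(\beta,d,A,\Lambda,v)$.

\section{Rates of convergence under a budget}\label{sec:rates}

The following is our main result (see Appendix \ref{pf:main} for its proof and those of its corollaries).

\begin{theorem}\label{thm:main}
Assume {\rm(C0)}. There is $C>0$ such that, for all large $n$ and all $n\le q\le n^2$,
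\[
(\log n)^{-C}\,\psi(n,q)\ \le\ R(n,q)\ \le\ (\log n)^{C}\,\psi(n,q).
\]
\end{theorem}

The theorem identifies the budget beyond which further distances do not improve the rate. Define
\[
\gamma^*:=\begin{cases}1&\text{if }d\le2\beta,\\ d/(2\beta)&\text{if }2\beta\le d\le4\beta,\\ 1+4\beta/d&\text{if }d\ge4\beta.\end{cases}
\]

\begin{corollary}[Critical budget]\label{cor:budget}
Assume {\rm(C0)} and let $\gamma\in[1,2]$. The ratio $R(n,n^\gamma)/R(n,n^2)$ is bounded by a power of $\log n$ for large $n$ if and only if $\gamma\ge\gamma^*$.
\end{corollary}

\begin{corollary}[Testing independence]\label{cor:test}
Assume {\rm(C0)} and $d>2\beta$. Let $q=n^\gamma$ with $1\le\gamma<\gamma^*$, and put $\delta_n:=(nq)^{-\beta/(2\beta+d)}$. Consider tests of independence within $\cP$.
\begin{itemize}
\item[(a)] For some $C$, there are $q$-procedures whose two error probabilities tend to zero uniformly against the alternative $\eta_K\ge(\log n)^C\delta_n$.
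\item[(b)] For each $\alpha\in(0,1)$ there is $c>0$ such that, for large $n$, the two maximal error probabilities of any $q$-procedure against $\eta_K\ge c\delta_n$ sum to at least $1-\alpha$.
\end{itemize}
\end{corollary}

For real $Y$, the coefficient of \cite{DSS,Ch,AC} is
\[
\xi(\mu):=\frac{\int\Var(\P(Y\ge t\mid X))\,d\mu_Y(t)}{\int\Var(\mathbf 1\{Y\ge t\})\,d\mu_Y(t)}.
\]

\begin{corollary}[The Azadkia--Chatterjee coefficient]\label{cor:AC}
Let $0<v\le1/8$. Consider the laws with real $Y$ that satisfy {\rm(C1)}, have denominator at least $v$ in $\xi$, and satisfy
$\sup_t|\P(Y\ge t\mid X=x)-\P(Y\ge t\mid X=x')|\le\Lambda\rho(x,x')^\beta$.
The minimax risk of $q$-procedures for estimating $\xi$ over these laws obeys the bounds of Theorem \ref{thm:main}.
\end{corollary}

\begin{remark}[Subsampling]
The obvious way to respect the budget is to keep about $\sqrt q$ observations and compute all their distances. By Proposition \ref{prop:stat} below, this cannot beat $q^{-1/4}+q^{-\beta/d}$ by more than logarithmic factors. For $q=n$ it is polynomially worse than $\psi(n,n)$ in every dimension.
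\end{remark}

\begin{remark}[Scope]
The third term of \eqref{eq:psi} concerns access through distances and dimension in the sense of covering numbers. It is not a lower bound for algorithms that can read coordinates. Nor does it apply to spaces of bounded doubling dimension, where approximate nearest neighbors can be found in near linear time \cite{HM}. We have not optimized the logarithmic factors.
\end{remark}

\section{An estimator of $\eta_K$ with near linear cost in $q$}\label{sec:est}

Since $\beta\le1$, the function $\rho^\beta$ is a metric. In this section and in the proofs of its results we write $\rho$ for $\rho^\beta$. Then $g$ is $\Lambda$-Lipschitz, and (C1) holds with $D:=d/\beta$ in place of $d$.

We first describe one \emph{run}, with integer parameters $Q\ge m\ge4$. It uses seven disjoint blocks of $m$ observations. The covariates in the first block are the \emph{landmarks} $Z_1,\dots,Z_m$, and those in the second are the \emph{pivots}. The remaining blocks are called $S_0,\dots,S_4$. Put $T:=\lceil2\log_2m\rceil$.

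\subsection{Partitions with cheap membership tests}

Fix a scale $\eps>0$. For $x\in\X$ and an integer $t\ge1$ let
\[
k_t(x):=\min\{k\le m:\rho(x,Z_k)\le t\eps\},\qquad \min\emptyset:=\infty .
\]
Clearly $k_1(x)\ge k_2(x)\ge\cdots$. Suppose that $k_t(x)=k_{t+1}(x)<\infty$ for some $t\le T$. Taking the largest such $t$, we give $x$ the \emph{label} $(t,k_t(x))$ and the \emph{index} $\kappa(x):=k_t(x)$. If there is no such $t$, then $x$ is unlabelled and $\kappa(x):=\infty$. A \emph{cell} is the set of points with a given label. The next lemma lists the properties we need (see Appendix \ref{pf:cells} for a proof).

\begin{lemma}\label{lem:cells}
\begin{itemize}
\item[(a)] Every cell has diameter at most $2T\eps$. Every set of diameter at most $\eps$ meets at most $T$ cells.
\item[(b)] The distances from $x$ to $Z_1,\dots,Z_J$ determine whether $\kappa(x)\le J$ and, if so, the label of $x$.
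\item[(c)] Whether $x$ has the label $(t,k)$ can be tested with at most $k$ distance evaluations. For fixed $x$ and $(t,k)$, the expected number used, over the landmarks, is at most $2$.
\item[(d)] Suppose that $N$ Borel sets of diameter at most $\eps$ cover a set of full $\mu_X$-measure. If $X\sim\mu_X$ is independent of the landmarks, then $\P(\kappa(X)>J)\le2N/J$ for $J=1,\dots,m$.
\end{itemize}
\end{lemma}

By (c), we can collect the members of one cell without finding the cells of the other observations.

\subsection{A multilevel decomposition}

Let $\eps_\ell:=(2T)^{-\ell}$, and let $L$ be the least integer with $\eps_L\le1/m$. For $1\le\ell\le L$, the cells of \emph{level} $\ell$ are those constructed at scale $\eps_\ell$. Level $0$ has the single cell $\X$, with index $1$ and a membership test that costs nothing. An \emph{atom} of level $\ell\ge1$ is an intersection, of positive $\mu_X$-measure, of a cell of level $\ell-1$ and a cell of level $\ell$. Its index is the larger of their two indices.

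Regard the landmarks as fixed. Let $g_\ell$ equal the $\mu_X$-average of $g$ on each cell of level $\ell$, and equal $g$ elsewhere. Define $g_\ell^+$ in the same way from the atoms of level $\ell$. Then $g_\ell$ is the conditional expectation of $g$ given the $\sigma$-field $\mathcal F_\ell$ generated by the cells and the Borel sets of unlabelled points. Likewise $g_\ell^+$ is the conditional expectation given $\mathcal F_{\ell-1}\vee\mathcal F_\ell$. Hence, for $j\in\{\ell-1,\ell\}$,
\[
\Delta_{\ell,j}:=\int\|g_\ell^+-g_j\|^2\,d\mu_X=\int\|g^+_\ell\|^2\,d\mu_X-\int\|g_j\|^2\,d\mu_X .
\]
Although the partitions are not nested, these identities telescope to
\begin{equation}\label{eq:tele}
\Sigma=\sum_{\ell=1}^L(\Delta_{\ell,\ell-1}-\Delta_{\ell,\ell})+\int\|g-g_L\|^2\,d\mu_X .
\end{equation}
The integrand of $\Delta_{\ell,j}$ is at most $CT^4\eps_\ell^2$ almost everywhere. At fine levels, where atoms are expensive to collect, a few of them therefore suffice.

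\subsection{The estimator}

Fix $\ell$ and $j\in\{\ell-1,\ell\}$. For an atom $c$ of level $\ell$, write $k_c$ for its index and $\bar c$ for the cell of level $j$ that contains it. For each $J\in\{1,2,4,\dots\}$ with
\[
J\le J_\ell:=\min\{m,\ \eps_\ell^2\sqrt{mQ}\},
\]
set
\begin{equation}\label{eq:sM}
s:=\big\lceil\min\{\eps_\ell^{-2},\,m/J,\,J\}\big\rceil,\qquad M:=\min\{m,\ \lceil Q/(Js)\rceil\}.
\end{equation}
For each of the first $M$ pivots we perform the following \emph{trial}. To \emph{scan} a block means to apply a membership test to its covariates, in a new uniformly random order. Membership in an atom is tested by testing its cell of level $\ell$ and then, if that test succeeds, its cell of level $\ell-1$.
\begin{enumerate}
\item Compute the distances from the pivot to $Z_1,\dots,Z_J$. Return $0$ unless the pivot lies in an atom $c$ with $k_c\le J$.
\item Scan $S_0$ until a member of $c$ appears. Let $\tau$ be its position in the scan, with $\tau=\infty$ if there is none. Return $0$ unless $J/2<\max\{k_c,\tau\}\le J$.
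\item Scan $S_1$ and $S_3$ for members of $c$, and scan $S_2$ and $S_4$ for members of $\bar c$. Stop each scan when $s$ members are found or the block is exhausted. Return $0$ if some scan finds no member.
\item Let $w_i$ be the average of $\phi(Y)$ over the members found in $S_i$. Return $\langle w_1-w_2,\,w_3-w_4\rangle$.
\end{enumerate}
Let $\widehat\Delta_{\ell,j}$ be the sum over $J$ of the averages of the $M$ returned values, and put
\[
\widehat\Sigma:=\sum_{\ell=1}^L(\widehat\Delta_{\ell,\ell-1}-\widehat\Delta_{\ell,\ell}).
\]
Expanding the inner products shows that $\widehat\Sigma$ is a weighted sum of values $K(Y_a,Y_b)$. The signed weights depend only on distances between covariates and on the random orders. The next result bounds the cost and the error of a run (see Appendix \ref{pf:run} for a proof).

\begin{prop}\label{prop:run}
For every $\mu$, the expected number of distance and kernel evaluations used by $\widehat\Sigma$ is at most $C_0Q(\log m)^4$, with $C_0$ absolute. If $\mu\in\cP$, then $\E|\widehat\Sigma-\Sigma|\le C(\log m)^C\psi(m,Q)$.
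\end{prop}

Let $\widehat V$ be the average of $\frac12\|\phi(Y)-\phi(Y')\|^2$ over $\lfloor m/2\rfloor$ disjoint pairs in $S_0$. The run outputs the point of $[0,1]$ nearest to $\widehat\Sigma/\widehat V$, or $0$ if $\widehat V=0$.

Finally, given $q\ge n$ and a large absolute constant $C_1$, take
\[
m:=\Big\lfloor\frac{n}{C_1(\log n)^5}\Big\rfloor,\qquad Q:=\Big\lfloor\frac{q}{C_1(\log n)^5}\Big\rfloor,\qquad B:=\lceil8\log n\rceil .
\]
Perform $B$ independent runs on disjoint parts of the sample. A run that is about to exceed $q/B$ evaluations is stopped and outputs $0$. Let $\widehat\eta_{n,q}$ be a median of the $B$ outputs. The following theorem is proved in Appendix \ref{pf:upper}.

\begin{theorem}\label{thm:upper}
For large $n$ and all $q\ge n$, the estimator $\widehat\eta_{n,q}$ uses at most $q$ distance and kernel evaluations and $O(q\log n)$ other operations, and
\[
\sup_{\mu\in\cP}\E|\widehat\eta_{n,q}-\eta_K(\mu)|\le(\log n)^C\psi(n,q).
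\]
Its definition involves $\beta$, but not $d$, $A$, $\Lambda$ or $v$.
\end{theorem}

\section{Lower bounds}\label{sec:low}

The computational lower bound holds even if both marginals are known (see Appendix \ref{pf:lower} for a proof).

\begin{theorem}\label{thm:lower}
Assume {\rm(C0)} and let $\alpha\in(0,1)$. There is $c>0$ such that the following holds for large $n$ and all $q\ge n$ with
\begin{equation}\label{eq:range}
(nq)^{d/(4\beta+2d)}\le n/\log n .
\end{equation}
There are $\mu_0,\mu_1\in\cP$ with the same marginals, and with $X$ uniform on a finite subset of $\ell^2$, such that
\begin{itemize}
\item[(a)] $X$ and $Y$ are independent under $\mu_0$, whereas $\eta_K(\mu_1)\ge c\,(nq)^{-\beta/(2\beta+d)}$;
\item[(b)] for every $q$-procedure, the laws of its output under $\mu_0$ and $\mu_1$ are within total variation distance $\alpha$.
\end{itemize}
\end{theorem}

The first two terms of \eqref{eq:psi} do not depend on the budget (see Appendix \ref{pf:stat} for a proof).

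\begin{prop}\label{prop:stat}
Assume {\rm(C0)}. For large $n$ and every $q$,
\[
R(n,q)\ge c\big(n^{-1/2}+n^{-2\beta/d}(\log n)^{-4}\big).
\]
\end{prop}

\appendix

\section{Proofs of main results}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:cells}}\label{pf:cells}

(a) A point with label $(t,k)$ is within $t\eps\le T\eps$ of $Z_k$, which bounds the diameter. Suppose that $\rho(x,x')\le\eps$ and that the labels of $x$ and $x'$ have the same first entry $t$. By the triangle inequality,
\[
k_t(x)=k_{t+1}(x)\le k_t(x')=k_{t+1}(x')\le k_t(x).
\]
So the two labels coincide, and a set of diameter at most $\eps$ meets at most one cell for each $t$.

(b) The first $J$ distances determine which of the $k_t(x)$ are at most $J$, and their values. Since $k_t(x)$ is nonincreasing in $t$, we have $\kappa(x)\le J$ if and only if $k_t(x)=k_{t+1}(x)\le J$ for some $t\le T$. The largest such $t$ then gives the label.

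(c) Evaluate $\rho(x,Z_k)$, and reject if it exceeds $t\eps$. Otherwise evaluate $\rho(x,Z_1),\dots,\rho(x,Z_{k-1})$ in turn, and reject as soon as one is at most $t\eps$. If none is, decide by (b). Let $p:=\mu_X\{z:\rho(x,z)\le t\eps\}$. The second stage is reached with probability $p$. If $p>0$, its conditional expected length is at most $1/p$, because $Z_1,\dots,Z_{k-1}$ are independent of $Z_k$. The expected cost is thus at most $2$.

(d) Make the covering sets disjoint, with masses $p_1,\dots,p_N$. If $k_1(X)>J$, the set containing $X$ contains none of $Z_1,\dots,Z_J$. Hence
\[
\P(k_1(X)>J)\le\sum_ip_i(1-p_i)^J\le N/J.
\]
A labelled point satisfies $\kappa(x)\le k_1(x)$. If $x$ is unlabelled and $k_1(x)<\infty$, then $k_1(x)>\dots>k_{T+1}(x)$. These are $T+1$ times at which the i.i.d.\ sequence $\rho(x,Z_k)$, $k\le m$, attains a strict record minimum. Break ties by independent uniform variables, which preserves strict records. The record indicators are then independent Bernoulli$(1/k)$ variables, so their sum $H$ satisfies $\E2^H=\prod_{k\le m}(1+1/k)=m+1$. Therefore $\P(H\ge T+1)\le(m+1)/(2m^2)\le1/m\le N/J$. \qed

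\subsection{Proof of Proposition \ref{prop:run}}\label{pf:run}

Fix $\ell$ and $j\in\{\ell-1,\ell\}$. Write $\eps:=\eps_\ell$, $u:=\sqrt{mQ}$ and $p_c:=\mu_X(c)$. Let $\mathcal Z$ denote the landmarks, and $\mathcal D$ the landmarks together with $S_0,\dots,S_4$.

A cell of level $\ell$ has diameter at most $2T\eps_\ell=\eps_{\ell-1}$. By Lemma \ref{lem:cells}(a), it therefore contains at most $T$ atoms. Each level has at most $TJ$ labels with index at most $J$, so at most $T^2J$ atoms have $k_c\le J$. From \eqref{eq:sM},
\begin{equation}\label{eq:sfacts}
s\le J,\qquad \max\{\eps^2,J/m\}\le\frac2s,\qquad \frac1s\le\eps^2+\frac Jm+\frac1J,\qquad M\le\frac{3Q}{Js},\qquad\frac1M\le\frac1m+\frac{Js}Q .
\end{equation}

\emph{Step 1: cost.} For a cell or atom $P$, let $\Gamma(P)$ be the $\mu_X$-average number of evaluations in its membership test, given $\mathcal Z$. By Lemma \ref{lem:cells}(c), the sum of $\Gamma(P)$ over the cells of one level with index at most $J$ has expectation at most $2TJ$. If $k_c\le J$ and $c$ lies in the cell $P$ of level $\ell$, then $\Gamma(c)\le\Gamma(P)+J\mu_X(P)$. Hence
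\[
\E\sum_{c:\,k_c\le J}\Gamma(c)\le T(2TJ+J).
\]

Given $\mathcal Z$ and the pivot, the observations met in any one scan are i.i.d.\ with law $\mu$. A scan for $s$ members of $P$ stops after at most $s/\mu_X(P)$ observations on average. By Wald's identity its expected cost is at most $s\Gamma(P)/\mu_X(P)$. Such a scan is made only if the pivot lies in $P$, which has probability $\mu_X(P)$. So, given $\mathcal Z$, a trial uses on average at most
\[
J+(1+2s)\sum_{c:\,k_c\le J}\Gamma(c)+2s\sum_P\Gamma(P)
\]
distances, where $P$ ranges over the cells of level $j$ with index at most $J$. It also uses at most $4s^2\le4sJ$ kernel values.

By \eqref{eq:sfacts}, the $M$ trials thus cost $O(T^2Q)$ in expectation. There are $O((\log m)^2)$ triples $(\ell,j,J)$. All constants here are absolute, which proves the first assertion.

\medskip
From now on $\mu\in\cP$, and $\lesssim$ hides factors of the form $C(\log m)^C$. Put $N:=A\eps^{-D}$. For an atom or cell $P$, let $g_P$ be the $\mu_X$-average of $g$ on $P$.

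\emph{Step 2: three preliminary bounds.} By (C2) and Lemma \ref{lem:cells}(a), $\|g-g_i\|\le\Lambda\eps_{i-1}$ for $i\ge1$ and $\|g-g_\ell^+\|\le\Lambda\eps_{\ell-1}$ almost everywhere. Also $\|g-g_0\|\le2$. Consequently
\begin{equation}\label{eq:amp}
\|g_\ell^+-g_j\|\lesssim\eps\quad\text{almost everywhere};\qquad\text{in particular }\|g_c-g_{\bar c}\|\lesssim\eps .
\end{equation}
Each of the covering sets in (C1) at scale $\eps$ meets at most $T$ cells of each of the levels $\ell-1$ and $\ell$. So there are at most $T^2N$ atoms. Together with Lemma \ref{lem:cells}(d), this gives, for $k=1,\dots,m$,
\begin{equation}\label{eq:tails}
\sum_cp_c(1-p_c)^k\lesssim\frac Nk,\qquad\qquad \E\Big[1-\sum_{c:\,k_c\le k}p_c\Big]\lesssim\frac Nk .
\end{equation}

\emph{Step 3: the Monte Carlo error.} Let $U_J$ be the value returned by one trial with parameter $J$, and $\bar U_J$ the average over the $M$ trials. Given $\mathcal D$ the trials are i.i.d., so
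\[
\E\big(\bar U_J-\E[U_J\mid\mathcal D]\big)^2\le\E U_J^2/M.
\]
Condition on $\mathcal Z$ and on the atom $c$ of the pivot, with $k_c\le J$. Let $b_c$ be the conditional probability that $J/2<\max\{k_c,\tau\}\le J$. Then $b_c\le Jp_c$, since this event requires $\tau\le J$. Set $b_c:=0$ if $k_c>J$. Applying \eqref{eq:tails} with $k=J/2$ (the case $J=1$ is trivial) gives
\begin{equation}\label{eq:mass}
\E\sum_cp_cb_c\lesssim\min\{1,N/J\}.
\end{equation}

The scan of $S_1$ finds $\min\{s,H\}$ members, where $H\sim\mathrm{Bin}(m,p_c)$. Given their number, they are i.i.d.\ from $\mu$ conditioned on $X\in c$. Since $\|\phi\|\le1$ and $\E[\mathbf 1\{H\ge1\}/H]\le2\E[1/(H+1)]\le2/(mp_c)$, we get
\[
\E\big[\mathbf 1\{H\ge1\}\|w_1-g_c\|^2\,\big|\,\mathcal Z,c\big]\le\frac1s+\frac2{mp_c}.
\]
The same bound holds for $w_3-g_c$, and for $w_2-g_{\bar c}$ and $w_4-g_{\bar c}$ because $\mu_X(\bar c)\ge p_c$. The five blocks are independent. The Cauchy--Schwarz inequality and \eqref{eq:amp} therefore yield
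\[
\E[U_J^2\mid\mathcal Z,c]\lesssim b_c\Big(\eps^2+\frac1s+\frac1{mp_c}\Big)^2\lesssim\frac{b_c}{s^2}+\frac{b_c}{m^2p_c^2}.
\]
Multiply by $p_c$, sum over the at most $T^2\min\{J,N\}$ atoms with $k_c\le J$, and take expectations. Using \eqref{eq:mass} for the first term, $b_c\le Jp_c$ for the second, and then $J/m\le2/s$, we obtain
\[
\E U_J^2\lesssim\frac{\min\{1,N/J\}}{s^2}+\frac{J\min\{J,N\}}{m^2}\lesssim\frac{\min\{J,N\}}{Js^2}.
\]
Also $|U_J|\le4$. Hence, by \eqref{eq:sfacts},
\[
\frac{\E U_J^2}M\lesssim\frac1m+\frac{\min\{J,N\}}{Qs}\lesssim\frac1m+\frac{\min\{J,N\}}Q\Big(\eps^2+\frac Jm\Big)\lesssim\frac1m+\min\Big\{\eps^4,\frac{\eps^{2-D}}u\Big\}.
\]
The last step uses $J\le\eps^2u$ and $Q\ge u$. The minimum is at most $u^{-4/(2+D)}$ if $D\ge2$, and at most $1/u\le1/m$ if $D<2$. Put $\Psi:=\sum_J\E[U_J\mid\mathcal D]$. Summing over $J$ gives
\begin{equation}\label{eq:mc}
\E|\widehat\Delta_{\ell,j}-\Psi|\lesssim m^{-1/2}+u^{-2/(2+D)} .
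\end{equation}

\emph{Step 4: the fluctuation of $\Psi$.} Let $J^*$ be the largest value of $J$ used, with $J^*=0$ if $J_\ell<1$. For a pivot in $c$, let
\[
a_c:=\P\big(\max\{k_c,\tau\}\le J^*\mid\mathcal Z,S_0,c\big)\in[0,1].
\]
Let $\bar w_i(P)$ be the average of $\phi(Y)$ over all members of $P$ in $S_i$. Let $I_c$ indicate that $c$ has members in $S_1$ and $S_3$, and that $\bar c$ has members in $S_2$ and $S_4$. Given $\mathcal D$ and $c$, the four scans select independent uniform subsets of these members. The ranges $(J/2,J]$ partition $\{1,\dots,J^*\}$. Therefore
\[
\Psi=\sum_cp_c\,a_c\,I_c\,\big\langle\bar w_1(c)-\bar w_2(\bar c),\ \bar w_3(c)-\bar w_4(\bar c)\big\rangle ,
\]
where terms with $I_c=0$ are zero.

We use the Efron--Stein inequality in the form $\Var f\le\sum_i\E(f-f_i)^2$, valid for a function $f$ of independent variables and any $f_i$ not depending on the $i$th one \cite[Section 3.1]{BLM}. Delete one observation from one of $S_1,\dots,S_4$. Let $P$ be the atom (for $S_1,S_3$) or the cell of level $j$ (for $S_2,S_4$) that contains it. If there is none, $\Psi$ does not change. Otherwise let $H\ge1$ be the number of members of $P$ in that block.

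If $H\ge2$, the average over $P$ moves by at most $2/H$. If $H=1$, the affected terms vanish. In both cases $\Psi$ changes by at most $4\mu_X(P)/H$. Given $P$, we have $H-1\sim\mathrm{Bin}(m-1,\mu_X(P))$, so
\[
\E H^{-2}\le2\,\E\frac1{H(H+1)}\le\frac2{m^2\mu_X(P)^2}.
\]
Each of the $4m$ observations thus contributes at most $32/m^2$, and
\begin{equation}\label{eq:es}
\Var(\Psi\mid\mathcal Z,S_0)\le128/m .
\end{equation}

\emph{Step 5: the bias.} Put $a_c':=\P(I_c=1\mid\mathcal Z)\ge1-4(1-p_c)^m$. By independence of the blocks,
\[
\E[\Psi\mid\mathcal Z,S_0]=\sum_cp_ca_ca_c'\,\|g_c-g_{\bar c}\|^2 .
\]
Comparing with the definition of $\Delta_{\ell,j}$ and using \eqref{eq:amp},
\[
0\le\Delta_{\ell,j}-\E[\Psi\mid\mathcal Z,S_0]\lesssim\eps^2\Big(1-\sum_cp_ca_ca_c'\Big).
\]
If $k_c\le J^*$, then $\E[a_c\mid\mathcal Z]=1-(1-p_c)^{J^*}$. When $J_\ell\ge1$ we have $J_\ell/2<J^*\le m$, so \eqref{eq:tails} shows that the last bracket has expectation $\lesssim\min\{1,N/J_\ell\}$. This bound is trivial when $J_\ell<1$. The expected bias is therefore
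\begin{equation}\label{eq:bias}
\lesssim\min\Big\{\eps^2,\frac{\eps^{-D}}u\Big\}+\min\Big\{\eps^2,\frac{\eps^{2-D}}m\Big\}\le u^{-2/(2+D)}+m^{-2/D}+m^{-1}.
\end{equation}

Now $u^{-2/(2+D)}=(mQ)^{-\beta/(2\beta+d)}$ and $m^{-2/D}=m^{-2\beta/d}$. So \eqref{eq:mc}, \eqref{eq:es} and \eqref{eq:bias} give $\E|\widehat\Delta_{\ell,j}-\Delta_{\ell,j}|\lesssim\psi(m,Q)$. There are $2L\lesssim1$ such terms in \eqref{eq:tele}, and the remainder there is $\lesssim\eps_L^2\le m^{-2}$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

The stopping rule enforces the budget. The random orders can be generated one element at a time, and each evaluation entails $O(\log n)$ further operations.

Choose $C_1$ so that $7Bm\le n$ and the expected cost of a run, including $\widehat V$, is at most $q/(8B)$. This is possible by Proposition \ref{prop:run}. A run is then stopped with probability at most $1/8$.

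Without stopping, the output of a run differs from $\eta_K$ by at most
\begin{equation}\label{eq:ratio}
\frac2V\big(|\widehat\Sigma-\Sigma|+|\widehat V-V|\big),
\end{equation}
as one sees by treating the cases $\widehat V\ge V/2$ and $\widehat V<V/2$ separately. Since $\E|\widehat V-V|\le Cm^{-1/2}$, the mean of \eqref{eq:ratio} is at most $e:=C(\log m)^C\psi(m,Q)$. By Markov's inequality, each run is within $8e$ of $\eta_K$ with probability at least $3/4$. By Hoeffding's inequality, the median is within $8e$ except with probability $\exp(-B/8)\le1/n$. The risk is thus at most $8e+1/n\le(\log n)^C\psi(n,q)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

From here on $\rho$ is the original metric. All our lower bounds use the following \emph{simplex models}. Let $\X$ consist of $k\ge2$ points of $\ell^2$ at mutual distance $k^{-1/d}$. Then (C1) holds for every law on $\X$. Identify $y_\pm$ from (C0) with $\pm1$, let $Y$ take these two values with $\E Y=0$, and put $f(x):=\E[Y\mid X=x]$. With $\omega:=\|\phi(y_+)-\phi(y_-)\|/2\le1$, we have $V=\omega^2\ge v$ and $\|g(x)-g(x')\|=\omega|f(x)-f(x')|$. Hence, with $c_0:=\min\{\Lambda,1\}/2$,
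\begin{equation}\label{eq:simplex}
\max_x|f(x)|\le c_0k^{-\beta/d}\quad\Longrightarrow\quad\mu\in\cP\ \text{ and }\ \eta_K(\mu)=\E f(X)^2 .
\end{equation}

\emph{Step 1: the two laws.} Let $N:=\lfloor(nq)^{d/(4\beta+2d)}\rfloor$ and $k:=2N$. Name the points $(z,b)$, with \emph{class} $z\in\{1,\dots,N\}$ and sign $b\in\{\pm1\}$. Let $X$ be uniform, and put $a:=c_1k^{-\beta/d}$ with $c_1\le c_0$ to be chosen. Under $\mu_0$ let $f=0$, and under $\mu_1$ let $f(z,b)=ab$. Then $\eta_K(\mu_1)=a^2$, which gives (a).

For $\sigma\in\{\pm1\}^N$, the map $(z,b)\mapsto(z,\sigma_zb)$ is an isometry. So the joint law of the responses and distances is unchanged if $f(z,b)=ab$ is replaced by $f(z,b)=a\sigma_zb$. We may therefore draw $\sigma$ uniformly at random. Write $\P_1$ for the resulting law of the data, and $\P_0$ for the law under $\mu_0$.

\emph{Step 2: what a procedure sees.} Write $X_i=(z_i,b_i)$ and $\zeta_i:=b_iY_i$. Let $\mathcal W$ consist of the seed and all the $z_i$ and $Y_i$. It has the same law under $\P_0$ and $\P_1$, and is independent of $\sigma$. Given $\mathcal W$ and $\sigma$, the $\zeta_i$ are independent signs. Their means are $0$ under $\P_0$ and $a\sigma_{z_i}$ under $\P_1$.

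We may assume that every queried pair has $i\ne j$. If $z_i\ne z_j$, the answer is determined by $\mathcal W$. If $z_i=z_j$, it is determined by $\mathcal W$, $\zeta_i$ and $\zeta_j$, and we say that the query \emph{exposes} $i$ and $j$. Given $\mathcal W$, the next index to be exposed is a function of the values $\zeta_i$ exposed so far. The output is a function of the complete sequence of exposed values.

Let $e_z$ be the final number of exposed observations in class $z$, and $W_z$ the sum of their $\zeta_i$. Under $\P_0$, the $z_i$ are independent of the seed and of all the $(b_i,Y_i)$. Conditionally on the latter, each answer is a function of $\mathbf 1\{z_i=z_j\}$. Lemma \ref{lem:query} therefore gives
\begin{equation}\label{eq:exposed}
\E_0\sum_ze_z\le8q/N .
\end{equation}
Let $E$ be the $\mathcal W$-measurable event that every class contains at most $\bar n:=6n/N$ observations. By \eqref{eq:range}, $\bar n\ge6\log n$. Chernoff's bound gives $\P_0(E^c)\le N2^{-\bar n}\le1/n$.

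\emph{Step 3: the divergence.} Condition on a value of $\mathcal W$ in $E$; all expectations in this step are conditional. Put $\theta:=\operatorname{artanh}a\le2a$, so that $1\pm a=\exp(\pm\theta)/\cosh\theta$. The likelihood ratio of $\P_1$ to $\P_0$ for the exposed sequence is
\[
\prod_{z=1}^N\frac{\cosh(\theta W_z)}{(\cosh\theta)^{e_z}} .
\]
Under $\P_0$ each newly exposed value is a fair sign, independent of the past. Optional stopping gives, for every real $\lambda$,
\begin{equation}\label{eq:os}
\E_0W_z^2=\E_0e_z,\qquad\qquad\E_0\frac{\cosh(\lambda W_z)}{(\cosh\lambda)^{e_z}}=1 .
\end{equation}
Take $\lambda^2=1/\bar n$. Since $e_z\le\bar n$, we have $(\cosh\lambda)^{-e_z}\ge1-\lambda^2e_z/2\ge1/2$. As $\cosh x\ge1+x^4/24$, the second identity in \eqref{eq:os} yields
\[
1\ge1-\frac{\lambda^2}2\E_0e_z+\frac{\lambda^4}{48}\E_0W_z^4,\qquad\text{that is,}\qquad\E_0W_z^4\le24\,\bar n\,\E_0e_z .
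\]
Now use $x^2/2-x^4/12\le\log\cosh x\le x^2/2$ and the first identity in \eqref{eq:os}. The Kullback--Leibler divergence between the two conditional laws of the exposed sequence satisfies
\[
\sum_z\E_0\big[e_z\log\cosh\theta-\log\cosh(\theta W_z)\big]\le\frac{\theta^4}{12}\sum_z\E_0W_z^4\le2\theta^4\bar n\sum_z\E_0e_z .
\]

\emph{Step 4: conclusion.} Apply Pinsker's inequality conditionally, and average over $\mathcal W$ using Jensen's inequality and \eqref{eq:exposed}. The total variation distance in (b) is at most
\[
\frac1n+\Big(\frac{48\,\theta^4nq}{N^2}\Big)^{1/2}\le\frac1n+Cc_1^2\big(nq\,N^{-(4\beta+2d)/d}\big)^{1/2}\le\frac1n+C'c_1^2 .
\]
This is at most $\alpha$ if $c_1$ is small and $n$ is large. \qed

\subsection{Proof of Proposition \ref{prop:stat}}\label{pf:stat}

We use Le Cam's bound in the following form. Suppose that $\eta_K$ is constant under each of two priors on $\cP$, that the two values differ by $\Delta$, and that the two laws of an estimator are within total variation distance $1/2$. Then its maximal risk is at least $\Delta/4$. In this proof we let the estimator see the $X_i$ themselves.

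For the term $n^{-1/2}$, take the simplex model with $k=2$, uniform $X$ and $f=\pm a$. Compare $a=c_02^{-\beta/d}/2$ with $a+c/\sqrt n$. The two laws of the sample have divergence $O(c^2)$, and the values of $\eta_K$ differ by at least $2ac/\sqrt n$. It suffices to take $c$ small.

For the other term, let $h:=\lceil2\log n\rceil$, $G:=\lceil8n/h\rceil$ and $k:=4hG\le40n$. Put $a:=c_0k^{-\beta/d}$. Take $\alpha_i,\alpha_i'$ from Lemma \ref{lem:pte}, and put $\bar\alpha:=\sum_i\alpha_i$, $\bar\alpha':=\sum_i\alpha_i'$ and $\lambda:=1/(2G(\bar\alpha+\bar\alpha'))$. Split the $k$ points into $G$ groups of size $4h$.

Under the first prior, the points of each group receive the following $4h$ pairs (mass, value of $f$), in a uniformly random order and independently across groups:
\[
(\lambda\alpha_i,\,a),\quad(\lambda\alpha_i,\,-a),\quad(\lambda\alpha_i',\,0),\quad(\lambda\alpha_i',\,0),\qquad i=1,\dots,h .
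\]
The second prior interchanges $\alpha_i$ and $\alpha_i'$. Under both priors every group has mass $1/G$ and $\E Y=0$. By \eqref{eq:simplex}, $\eta_K$ is constant under each, and the two values differ by
\[
a^2\,\frac{\bar\alpha-\bar\alpha'}{\bar\alpha+\bar\alpha'}\ge\frac{a^2}{64h^4}.
\]

A point with mass $p$ and value $f$ gives the probabilities $p^\pm:=p(1\pm f)/2$ to its two outcomes. Consider the power sums $\sum(p^+)^i(p^-)^{r-i}$ over a group, for $0\le i\le r$ and $1\le r\le h$. With $F(f):=2^{-r}(1+f)^i(1-f)^{r-i}$, their values under the two priors differ by
\[
\lambda^r\Big(\sum_l\alpha_l^r-\sum_l(\alpha_l')^r\Big)\big(F(a)+F(-a)-2F(0)\big).
\]
This vanishes for $r=1$ because $F$ is affine, and for $2\le r\le h$ by Lemma \ref{lem:pte}.

The prior average of the probability of a given sample is a product over groups. Up to a constant, the factor for a group is a sum of monomials in the $p^\pm$, over all injective assignments of the $4h$ pairs to the observed points of the group. By inclusion--exclusion, it is a polynomial in those power sums whose degree is at most the number of observations in the group. So the two mixtures agree on every sample with at most $h$ observations in each group. Under either mixture, the remaining samples have probability at most
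\[
G\binom n{h+1}G^{-(h+1)}\le G\,(\mathrm e/8)^{h+1}\le Gn^{-2}\longrightarrow0 .
\]
Le Cam's bound gives $R(n,q)\ge a^2/(256h^4)\ge c\,n^{-2\beta/d}(\log n)^{-4}$. \qed

\subsection{Proofs of Theorem \ref{thm:main} and its corollaries}\label{pf:main}

\emph{Theorem \ref{thm:main}.} The upper bound is Theorem \ref{thm:upper}. Proposition \ref{prop:stat} gives the lower bound for the first two terms of $\psi$. If \eqref{eq:range} holds, Theorem \ref{thm:lower} with $\alpha=1/2$ and Le Cam's bound give the third. If \eqref{eq:range} fails, the third term is at most $(n/\log n)^{-2\beta/d}$, and Proposition \ref{prop:stat} applies again.

\emph{Corollary \ref{cor:budget}.} For $\gamma\in[1,2]$, we have $(1+\gamma)\beta/(2\beta+d)\ge\min\{1/2,\,2\beta/d\}$ if and only if $\gamma\ge\gamma^*$. Also $\gamma^*\le2$.

\emph{Corollary \ref{cor:test}.} Here $\psi(n,q)\le3\delta_n$. Reject independence when $\widehat\eta_{n,q}>(\log n)^{C+1}\delta_n$, with $C$ from Theorem \ref{thm:upper}. Markov's inequality gives (a), with exponent $C+2$. Since $\gamma<\gamma^*\le1+4\beta/d$, condition \eqref{eq:range} holds for large $n$, and Theorem \ref{thm:lower} gives (b).

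\emph{Corollary \ref{cor:AC}.} The simplex models in \eqref{eq:simplex}, with $Y=\pm1$, belong to the stated class. They have denominator $1/8$ and $\xi=\E f(X)^2$. So the lower bounds carry over.

For the upper bound, let $\widehat F$ be the empirical distribution function of half of the responses. Apply Theorem \ref{thm:upper} to the other half, conditionally on $\widehat F$, with the kernel
\[
\widehat K(y,y'):=\widehat F(\min\{y,y'\})=\int\mathbf 1\{y\ge t\}\mathbf 1\{y'\ge t\}\,d\widehat F(t).
\]
Condition (C2) holds for $\widehat K$. The numerator and denominator of $\eta_{\widehat K}$ are averages of bounded i.i.d.\ variables, whose means are the numerator and denominator of $\xi$. So (C3) holds with $v/2$, except with probability $O(1/n)$. As in \eqref{eq:ratio}, $\E|\eta_{\widehat K}-\xi|=O(n^{-1/2})$, where $\eta_{\widehat K}:=0$ if its denominator vanishes. \qed

\section{Some technical lemmas}\label{app:lemmas}

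\begin{lemma}\label{lem:query}
Let $z_1,\dots,z_n$ be i.i.d.\ uniform on $\{1,\dots,N\}$. Suppose that at most $q$ questions ``is $z_i=z_j$?'', with $i\ne j$, are asked, each determined by the earlier answers. The expected number of indices that occur in a question answered ``yes'' is at most $8q/N$.
\end{lemma}

\begin{proof}
Call an index \emph{fresh} while it has occurred in fewer than $N/2$ questions, all answered ``no''. Suppose that $i$ is fresh. Given the answers so far and all $z_l$ with $l\ne i$, the variable $z_i$ is uniform on the values not taken by its earlier partners. There are more than $N/2$ such values. So a question involving a fresh index is answered ``yes'' with conditional probability at most $2/N$. Hence the expected number of indices that receive a ``yes'' while fresh is at most $4q/N$. Any other index that receives a ``yes'' has occurred in at least $N/2$ questions, and there are at most $4q/N$ of those.
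\end{proof}

\begin{lemma}\label{lem:pte}
For every integer $h\ge2$ there are positive numbers $\alpha_1,\dots,\alpha_h$ and $\alpha_1',\dots,\alpha_h'$, each list with sum at most $2h^3$, such that
\[
\sum_i\alpha_i-\sum_i\alpha_i'=\frac1{16h}\qquad\text{and}\qquad\sum_i\alpha_i^r=\sum_i(\alpha_i')^r\quad\text{for }2\le r\le h .
\]
\end{lemma}

\begin{proof}
Consider the differential equations
\[
\dot x_j=\prod_{i\ne j}\frac{x_i}{x_i-x_j},\qquad x_j(0)=j^2,\qquad j=1,\dots,h .
\]
The right sides are the values at $0$ of the Lagrange basis polynomials with nodes $x_1,\dots,x_h$. Hence $\sum_jx_j^{r-1}\dot x_j$ equals $1$ for $r=1$ and $0$ for $2\le r\le h$. So $\sum_jx_j$ grows at unit speed, while the power sums of orders $2,\dots,h$ stay constant.

At time $0$ we have $|\dot x_j|=2(h!)^2/((h-j)!\,(h+j)!)\le2$. Suppose that $|x_i-i^2|\le1/(4h)$ for all $i$. Then $x_i\le i^2(1+\frac1{4h})$ and $|x_i-x_j|\ge|i^2-j^2|(1-\frac1{6h})$, so that $|\dot x_j|\le2\cdot\mathrm e^{1/4}\cdot\frac65<4$. The solution therefore exists and stays in this box up to time $1/(16h)$. Take $\alpha_j:=x_j(1/(16h))$ and $\alpha_j':=j^2$.
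\end{proof}

\end{document}
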